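# NOTE ON THE PRINCIPAL PARTITION OF A PAIR OF MATROIDS IN $O(n^{1/3}\log^2 n)$ ROUNDS OF COMMUNICATION

Claude

*Autonomous unpublished manuscript*

**Abstract** This note considers two parties, each of whom knows only one of two matroids on the same $n$ elements. They share random bits, have unlimited computing power, and exchange messages of polynomial length.

It is shown that $O(n^{1/3}\log^2 n)$ rounds suffice, with high probability, to determine exactly the maximum size of a common independent set. For loopless matroids the parties also obtain the principal partition, and a pair of fractional bases that is universal up to an inverse polynomial error. The proof rests on an inequality for two bases of a polymatroid, which also gives the following results.

- (1) For two integral polymatroids, one of which has singleton ranks at most $u$, the intersection problem can be solved with high probability to within $O(nu/m^2)$ in $O(m\log^2(nm))$ rounds. This quadratic rate is impossible for general down-closed polytopes.
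- (2) The difference of any two bases of a polymatroid decomposes into elementary exchanges which, scaled down by a factor $O(\log^2 n)$, can be applied to the midpoint independently of one another.

## 1. Introduction

The universal pairs of bases studied by K. Murota [13] are defined through a parametric intersection problem. Let $(E,\rho_1)$ and $(E,\rho_2)$ be polymatroids with $|E|=n\ge 2$, independence polyhedra $P(\rho_i)$ and base polyhedra $B(\rho_i)$. By the intersection theorem (see [16]),

$$\nu(\rho_1,\rho_2)\equiv\max\{w(E)\mid w\in P(\rho_1)\cap P(\rho_2)\}=\min_{S\subseteq E}\{\rho_1(S)+\rho_2(E-S)\}.$$

Bases $x\in B(\rho_1)$ and $y\in B(\rho_2)$ form a universal pair if

$$(x\wedge\lambda y)(E)=\nu(\rho_1,\lambda\rho_2)\qquad(\lambda>0),$$

where $\wedge$ is the componentwise minimum. When all bases are positive, it is proved in [13] that the universal pairs are the nearest pairs for every smooth, strictly convex $f$-divergence. They are also the pairs in which each base is lexico-optimal [10] with respect to the other.

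The last condition can be checked by two parties who know only $\rho_1$ and only $\rho_2$, respectively. We ask how much interaction such parties need to find a solution.

The parties send messages alternately, and each message counts as one *round*. They share random bits, and their private computation is not restricted. Every message must have polynomial length.

**Problem C1**: Find $w\in P(\rho_1)\cap P(\rho_2)$ with $w(E)$ close to $\nu(\rho_1,\rho_2)$.

**Problem C2**: For two matroids, determine $\nu(\rho_1,\lambda\rho_2)$ exactly for all $\lambda$, together with the principal partition (see §2).

A network could be sent in one message. A general matroid has no short description, not even an approximate one [2]. This fact is used in [9] to rule out exact simultaneous protocols for gross substitutes valuations. Lower bounds on the total number of bits for matroid intersection are given in [12] and [4].

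For the number of rounds needed to compute $\nu(\rho_1,\rho_2)$ for matroids, the best published upper bound known to us is $O(n^{2/3})$. It comes from simulating the parallel rank-query algorithm of J. Blikstad and T.-W. Tu [5], which first approximates and then gains one unit per round. An approximation with error $n/T$ after $T$ rounds would bring this approach to about $n^{1/2}$ rounds. That rate of approximation is the best that convexity alone can give, at least for $T\le n^{1/4}$ (Remark 1).

This note shows that submodularity gives the rate $n/T^2$ for C1, up to logarithmic factors, and that C2 can consequently be solved in $O(n^{1/3}\log^2 n)$ rounds.

## 2. Result

We write $x(S)=\sum_{e\in S}x(e)$, and $\chi_S$ for the characteristic vector of $S$. A set *separates* two elements if it contains exactly one of them. The partition *generated* by a family of sets puts two elements in the same block if no member of the family separates them.

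Put

$$\mu(S;\lambda)=\rho_1(S)+\lambda\rho_2(E-S).$$

Let $c_1<\cdots<c_K$ be the breakpoints of $\min_S\mu(S;\lambda)$ in $\lambda>0$, and set $c_0=0$, $c_{K+1}=+\infty$. Let $S_k$ be the smallest minimizer for $c_k<\lambda<c_{k+1}$. These sets are nested [13], [14], and for loopless matroids

$$\emptyset=S_0\subset S_1\subset\cdots\subset S_K=E.$$

By the *principal partition* we mean the blocks $E_k=S_k-S_{k-1}$ together with the numbers $c_k$.

**Theorem 1.** *Let $\rho_1,\rho_2$ be integer-valued polymatroid rank functions with $\rho_2(\{e\})\le u$ $(e\in E)$, where the positive integer $u$ is known to both parties. For every integer $m\ge1$ and $0<\pi<1$ there is a protocol with $O(m\log^2(nm))$ rounds and messages of length polynomial in $n$, $m$, $\log u$ and $\log(1/\pi)$, after which both parties know a vector $w\in P(\rho_1)\cap P(\rho_2)$. With probability at least $1-\pi$,*

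$$w(E)\ge\nu(\rho_1,\rho_2)-5nu/m^2 .$$

**Theorem 2.** *Let $\rho_1,\rho_2$ be rank functions of loopless matroids, and let $D>0$ be a constant. There is a protocol with $O(n^{1/3}\log^2n)$ rounds and messages of length polynomial in $n$ after which, with probability at least $1-2^{-n}$, both parties know the following.*

*(a) The value $\nu(\rho_1,\lambda\rho_2)$ for all $\lambda>0$, and in particular the maximum size of a common independent set.*

*(b) The principal partition.*

*(c) Vectors $x\in B(\rho_1)$ and $y\in B(\rho_2)$ such that*

$$x(S_k)=\rho_1(S_k),\qquad y(E-S_k)=\rho_2(E-S_k)\qquad(k=0,\ldots,K),$$

$$(x\wedge\lambda y)(E)\ge\nu(\rho_1,\lambda\rho_2)-n^{-D}\qquad(\lambda>0).$$

For (a), looplessness is no restriction, since the loops can be announced and deleted first.

**Theorem 3.** *There is $\alpha=O(\log^2n)$ with the following property. For any polymatroid $(E,\rho)$ and any $x,y\in B(\rho)$ there are numbers $\varphi(e,e')\ge0$ such that*

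$$x-y=\sum_{e,e'}\varphi(e,e')(\chi_e-\chi_{e'}),$$

*and such that, whenever all $|t(e,e')|\le1/\alpha$,*

$$\frac{x+y}{2}+\sum_{e,e'}t(e,e')\varphi(e,e')(\chi_e-\chi_{e'})\in B(\rho).$$

Theorem 3 is an approximate, fractional form of strong base orderability. For two bases of a strongly base orderable matroid, the same statement holds with $\alpha=2$ and $\varphi$ given by a bijection.

Several ingredients are known. The random-set induction in Lemma 1 is adapted from A. A. Razborov's bound on submodular complexity measures [15]. That bound charges for each set and for its complement. We avoid the second charge by a shift that is similar in spirit to S. Berkowitz's treatment of slice functions [3]. The alternating announcement of conditional expectations is the agreement protocol of [11], [1]. The passage from a prior distribution to a randomized protocol is A. C.-C. Yao's minimax principle [17].

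### 2.1. Three lemmas

The first lemma says that two bases which are both nearly tight on some sets nearly agree on all the blocks generated by those sets.

**Lemma 1.** *Let $x,y\in B(\rho)$, and let $\Pi$ be the partition generated by $X_1,\ldots,X_m\subseteq E$. Then*

$$\sum_{C\in\Pi}|x(C)-y(C)|\le8\sum_{j=1}^m\Big(\rho(X_j)-\frac{x(X_j)+y(X_j)}2\Big).\tag{2.1}$$

**Proof:** Put

$$f(S)=\rho(S)-\frac{x(S)+y(S)}2,\qquad F(p)=\max_{v\in B(\rho)}\Big\langle p,\;v-\frac{x+y}2\Big\rangle .$$

Then $F$ is the Lovász extension of $f$. It is sublinear, is unchanged when a constant vector is added to $p$, and satisfies $F(\chi_S)=f(S)$. Moreover

$$F(p\vee p')+F(p\wedge p')\le F(p)+F(p'),\qquad F(p)\ge\tfrac12|\langle p,x-y\rangle|.\tag{2.2}$$

Put $h_j=\chi_{X_1}+\cdots+\chi_{X_j}$. Let $U_j$ be a uniformly random union of blocks of the partition generated by $X_1,\ldots,X_j$. We show by induction that

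$$\mathbb E\,F(h_j+\chi_{U_j})\le f(X_1)+\cdots+f(X_j).\tag{2.3}$$

For $j=0$ both sides vanish. For $j\ge1$, take independent copies $U,U'$ of $U_{j-1}$ and put

$$p=h_{j-1}+\chi_U+2\chi_{X_j}-\chi_E,\qquad p'=h_{j-1}+\chi_{U'}.$$

We have $p\ge p'$ on $X_j$ and $p\le p'$ outside $X_j$. Hence

$$p\vee p'=h_j+\chi_{(U\cap X_j)\cup(U'-X_j)},\qquad (p\wedge p')+\chi_E=h_j+\chi_{(U'\cap X_j)\cup(U-X_j)}.$$

Both vectors are distributed as $h_j+\chi_{U_j}$. Since $F(p)\le F(h_{j-1}+\chi_U)+2f(X_j)$, the first inequality of (2.2) gives (2.3).

Let $A$ be the union of the blocks $C\in\Pi$ with $x(C)>y(C)$. Now put $U=U_m$, and let $U'$ be the symmetric difference of $U$ and $A$. Then $U'$ has the same distribution as $U$, and $\chi_{U\cup U'}-\chi_{U\cap U'}=\chi_A$. By (2.2),

$$\tfrac12\big(x(A)-y(A)\big)\le F(h_m+\chi_{U\cup U'})+F(h_m+\chi_{U\cap U'})\le F(h_m+\chi_U)+F(h_m+\chi_{U'}).$$

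Taking expectations, we get $x(A)-y(A)\le4\sum_jf(X_j)$. Since $x(E)=y(E)$, the left-hand side of (2.1) equals $2(x(A)-y(A))$. $\square$

For the second lemma, let $\mathcal F_0\subseteq\cdots\subseteq\mathcal F_{2T}$ be a filtration of a finite probability space. For a random variable or vector $V$ put

$$V_t=\mathbb E[V\mid\mathcal F_t],\qquad \mathcal T_jV=\sum_{i=j+1}^T(V_{2i}-V_{2i-1}).$$

The operator $\mathcal T_j$ is an orthogonal projection in $L^2$, and it annihilates $\mathcal F_{2j}$-measurable variables.

**Lemma 2.** *If $|Z|\le a$, $|Y|\le b$ and $q\ge2$, then*

$$|\mathbb E[Y\,\mathcal T_jZ]|\le3qa\big(\mathbb E|Y|+b\exp(-q)\big).$$

*The same holds conditionally on each atom of $\mathcal F_{2j}$.*

**Proof:** D. L. Burkholder's inequality [7] states that

$$\Big\|\sum_t\epsilon_td_t\Big\|_q\le(q-1)\Big\|\sum_td_t\Big\|_q$$

for martingale differences $d_t$, constants $|\epsilon_t|\le1$ and $q\ge2$. Thus $\|\mathcal T_jZ\|_q\le qa$. With $v=\mathbb E|Y|/b$ we have

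$$\|Y\|_{q/(q-1)}\le b\,v^{1-1/q}\le3b\,(v+\exp(-q)),$$

as is seen by treating $v\ge\exp(-q)$ and $v<\exp(-q)$ separately. Now apply Hölder's inequality. For the conditional statement, restrict the probability space to the atom. $\square$

The third lemma allows augmentation from a fractional point.

**Lemma 3.** *Let $\rho$ be a matroid rank function, $x\in B(\rho)$ and $0<\eta<1$. There is a message of length polynomial in $n$ and $1/\eta$ that determines a polytope $Q\subseteq B(\rho)$ with the following property. For every $p\in[0,1]^E$, with $X_\tau=\{e\mid p(e)>\tau\}$,*

$$\max_{x'\in Q}\langle p,x'\rangle\ge\int_0^1\Big(x(X_\tau)+\tfrac14\min\{1,\rho(X_\tau)-x(X_\tau)\}\Big)d\tau-\eta.\tag{2.4}$$

**Proof:** Let $I$ be a base of the matroid. Call a pair $(e,e')$ with $e\in I$, $e'\notin I$ *exchangeable* if $I-e+e'$ is a base. Suppose that $(e_1,e_1'),\ldots,(e_l,e_l')$ are exchangeable and that no $(e_i,e_j')$ with $i<j$ is. Then making all $l$ exchanges gives a base, by the unique matching lemma ([16], Chapter 39). Let $Q_I$ be the convex hull of the characteristic vectors of the bases so obtained, including $I$. It is determined by $I$ and the list of exchangeable pairs.

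Put $\delta_I(S)=1$ if $|I\cap S|<\rho(S)$, and $\delta_I(S)=0$ otherwise. If $\delta_I(X_\tau)=1$, some $e'\in X_\tau$ is not spanned by $I\cap X_\tau$. Its fundamental circuit then contains some $e\in I-X_\tau$. Thus $\tau$ lies in the interval $[p(e),p(e'))$ of an exchangeable pair.

Among the families of exchangeable pairs with nonempty disjoint intervals, take one of maximum total length, and subject to this of minimum cardinality. Its total length is at least $\frac12\int_0^1\delta_I(X_\tau)d\tau$, because a minimal subcover of a union of intervals splits into two disjoint families.

Number its intervals from left to right. If $(e_i,e_j')$ were exchangeable for some $i<j$, it could replace the pairs $i,\ldots,j$, contrary to our choice. Hence

$$\max_{x'\in Q_I}\langle p,x'\rangle\ge\int_0^1\big(|I\cap X_\tau|+\tfrac12\delta_I(X_\tau)\big)d\tau.\tag{2.5}$$

The vertices of the smallest face of $B(\rho)$ containing $x$ are the bases of a matroid. Choose $I$ among them from the maximum entropy distribution with mean $x$. The probability of $I$ is then proportional to a product of positive weights of its elements.

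For such a distribution and any $S$, the sequence $\Pr(|I\cap S|=j)$ is log-concave and has no internal zeros. This holds because the basis generating polynomial of a matroid is Lorentzian and remains so under nonnegative linear substitutions [6].

It follows that $\Delta=\rho(S)-|I\cap S|$ satisfies $\Pr(\Delta\ge j)\le\Pr(\Delta\ge1)^j$. Summing over $j\ge1$, we obtain

$$\mathbb E\,\delta_I(S)=\Pr(\Delta\ge1)\ge\frac{\mathbb E\Delta}{1+\mathbb E\Delta}\ge\tfrac12\min\{1,\rho(S)-x(S)\}.\tag{2.6}$$

By Hoeffding's inequality there is a list of $O(n^3/\eta^2)$ bases on which, for all $2^n$ sets $S$, the average of $|I\cap S|+\frac12\delta_I(S)$ is within $\eta$ of its expectation. The message consists of these bases and their exchangeable pairs. Let $Q$ be the Minkowski average of the corresponding polytopes $Q_I$. Then (2.4) follows from (2.5) and (2.6). $\square$

### 2.2. Proof of Theorem 1

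Put

$$W=nu,\qquad \eta=W/m^2,\qquad q=2+\ln(nm),$$

$$A=48qm,\qquad J=\lceil2Aq\rceil,\qquad T=2J.$$

Party 1 may replace $\rho_1$ by $\min\{\rho_1,W\}$ without changing the intersection. We may therefore assume that there are finitely many inputs.

By a *grid vector* we mean a vector in $[0,u]^E$ whose components are multiples of $u/m^2$. A *scheme* is a deterministic protocol with $2T$ messages of the following form. Party 1 sends grid vectors, and party 2 sends grid vectors together with partitions of $E$. At the end, party 1 selects a grid vector $x\in P(\rho_1)$. There are finitely many schemes.

The *loss* of a scheme on a triple $(\rho_1,\rho_2,X)$, where $X\subseteq E$, is

$$\nu(\rho_1,\rho_2)-x(E-X)-\rho_2(X).$$

Neither party is told $X$. Steps (i)–(iv) show that for every probability distribution on triples, some scheme has expected loss at most $4\eta$.

**(i) The scheme.** For each input fix an optimal vector $w^*\in P(\rho_1)\cap P(\rho_2)$ and a base $z\in B(\rho_2)$ with $z\ge w^*$. Under the given distribution, $w^*$, $z$ and $s=\chi_X$ are random vectors. Let $\mathcal F_t$ be generated by the first $t$ messages.

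Message $2j-1$ is the vector $x^j$ obtained by rounding $\mathbb E[w^*\mid\rho_1,\mathcal F_{2j-2}]$ down to the grid. It belongs to $P(\rho_1)$.

Let $\mathbb E'$ and $\Pr'$ refer to conditioning on $\rho_2$ and $\mathcal F_{2j-1}$, which is what party 2 knows at this point. Put $y^j=\mathbb E'z\in B(\rho_2)$. Message $2j$ consists of $y^j$ rounded down to the grid, and a partition $\Pi^j$ such that

$$\sum_{C\in\Pi^j}\mathbb E'|z(C)-y^j(C)|\le16m\,\mathbb E'[\rho_2(X)-y^j(X)],\tag{2.7}$$

$${\Pr}'(X\text{ separates }e,e')\le\frac{2\ln n}m\qquad(e,e'\text{ in the same block of }\Pi^j).\tag{2.8}$$

To see that such a partition exists, draw $X_1,\ldots,X_m$ from the conditional law of $X$, independently of each other and of $z$. Take the partition that they generate. By Lemma 1, the left-hand side of (2.7) has expectation at most half of the right-hand side. So (2.7) holds with probability at least $1/2$. A pair whose separation probability exceeds $2(\ln n)/m$ remains unseparated with probability less than $n^{-2}$. So (2.8) fails with probability less than $1/2$.

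In situations of probability zero, a party sends the zero vector and, if required, the trivial partition. The selected vector will be $x^j$ for a suitable fixed $j$. Let $\ell_j$ denote the expected loss of this choice.

**(ii) A bound on the loss.** Since the rounded vectors are announced, the tower property gives

$$\|x^j-w^*_{2j-1}\|_1\le\eta,\qquad\|y^j-z_{2j}\|_1\le\eta.\tag{2.9}$$

Define

$$g_j=\mathbb E[\rho_2(X)-y^j(X)]\ge0,\qquad\kappa_j=\mathbb E[z_{2j-1}(X)-z_{2j}(X)].$$

From (2.9), $w^*(E)=\nu(\rho_1,\rho_2)$ and $w^*\le z$ we get

$$\mathbb E\,x^j(E-X)\ge\mathbb E\,\nu(\rho_1,\rho_2)-\mathbb E\,z_{2j-1}(X)-\eta,$$

$$\mathbb E\,\rho_2(X)\ge g_j+\mathbb E\,z_{2j}(X)-\eta.$$

Therefore

$$\ell_j\le\kappa_j-g_j+2\eta.\tag{2.10}$$

**(iii) A bound on all later rounds.** Put

$$\Phi_j=\sum_{i=j+1}^T\kappa_i=-\mathbb E\langle\mathcal T_jz,s\rangle .$$

By the Cauchy–Schwarz inequality, $\Phi_0\le W$. We claim that

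$$\Phi_j\le Ag_j+R\qquad(j\ge1),\qquad\text{where }R=6q^2W/m.\tag{2.11}$$

Condition on an atom of $\mathcal F_{2j}$, which fixes $\Pi^j$. Choose an element $e_C$ in each block $C$. Then

$$\langle\mathcal T_jz,s\rangle=\sum_Cs(e_C)\,\mathcal T_jz(C)+\sum_C\sum_{e\in C}\big(s(e)-s(e_C)\big)\,\mathcal T_jz(e).$$

A term of the first sum has the same conditional expectation as

$$\big(z(C)-z_{2j}(C)\big)\,\mathcal T_js(e_C).$$

To this we apply Lemma 2 with $Z=s(e_C)$, $a=1$ and $b=u|C|$. To a term of the second sum we apply Lemma 2 with $Z=z(e)$, $a=u$ and $b=1$. Averaging over the atoms and using (2.7)–(2.9), we obtain

$$\Phi_j\le3q\big(16mg_j+\eta+W\exp(-q)\big)+3qW\Big(\frac{2\ln n}m+\exp(-q)\Big).$$

This implies (2.11), because $\eta\le W/m$, $\exp(-q)\le1/m$ and $3+2\ln n\le2q$.

**(iv) Some round has small loss.** Suppose that $\ell_j>4\eta$ for all $j$. Then $\kappa_j>g_j+2\eta$ by (2.10). Together with (2.11) this gives

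$$\Phi_{j-1}-R=\Phi_j-R+\kappa_j\ge(1+1/A)(\Phi_j-R).$$

Since $(1+1/A)^J\ge\exp(q)$, it follows that

$$\Phi_J\le R+W\exp(-q)\le7q^2W/m.$$

On the other hand, $\Phi_J$ is a sum of $J$ terms, each exceeding $2\eta$. Hence

$$\Phi_J>2\eta J\ge192q^2W/m,$$

a contradiction.

**(v) Removal of the distribution.** By the minimax theorem for finite games, there is a probability distribution on schemes such that, for every input and every $X\subseteq E$,

$$\mathbb E\,x(E-X)+\rho_2(X)\ge\nu(\rho_1,\rho_2)-4\eta.$$

The parties draw $N=O(m^4\log(n/\pi))$ schemes from this distribution and run them in parallel. Party 1 then announces the average $\bar x\in P(\rho_1)$ of the selected vectors. By Hoeffding's inequality, $\|\bar x-\mathbb Ex\|_\infty\le u/m^2$ with probability at least $1-\pi$. In that event,

$$\max\{w(E)\mid w\in P(\rho_2),\ w\le\bar x\}=\min_X\{\bar x(E-X)+\rho_2(X)\}\ge\nu(\rho_1,\rho_2)-5\eta.$$

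Party 2 announces a maximizer $w$. By integrality of polymatroids, its components can be taken to be multiples of $1/(Nm^2)$. Since $w\le\bar x$, it also belongs to $P(\rho_1)$. The number of rounds is $2T+2=O(mq^2)$. $\square$

### 2.3. Proof of Theorem 2

**(i) A subroutine.** Let $1\le a,b\le2n$ be integers and put $\xi=n^{-D-1}/2$. For any two matroids on $E$, loops being allowed, we show how to find $x\in B(\rho_1)$ and $y\in B(\rho_2)$, known to both parties, with

$$(ax\wedge by)(E)\ge\nu(a\rho_1,b\rho_2)-\xi.\tag{2.12}$$

This also determines the integer $\nu(a\rho_1,b\rho_2)$. By symmetry we may assume $b\le a$.

Apply Theorem 1 to $(a\rho_1,b\rho_2)$ with $u=b$ and $m=\lceil n^{1/3}\rceil$. Except with probability $\pi$, it gives a common independent vector $w$ whose gap

$$\gamma=\nu(a\rho_1,b\rho_2)-w(E)$$

is at most $5bn^{1/3}$.

The gap is then reduced by repeating the following step of two rounds. Party 1 chooses a base $x\ge w/a$, and party 2 chooses a base $y\ge w/b$. They announce the polytopes $Q_1,Q_2$ of Lemma 3 with $\eta=\xi/(8(a+b))$. Both compute the same pair $(x',y')\in Q_1\times Q_2$ maximizing $(ax'\wedge by')(E)$, and they replace $w$ by $w'=ax'\wedge by'$.

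For $S\subseteq E$, consider the nonnegative numbers

$$\sigma_0=ax(S)+by(E-S)-w(E),$$

$$\sigma_1=\rho_1(S)-x(S),\qquad\sigma_2=\rho_2(E-S)-y(E-S).$$

They satisfy $\sigma_0+a\sigma_1+b\sigma_2\ge\gamma$, and hence

$$\sigma_0+\tfrac a4\min\{1,\sigma_1\}+\tfrac b4\min\{1,\sigma_2\}\ge\tfrac14\min\{b,\gamma\}.\tag{2.13}$$

By the minimax theorem,

$$w'(E)=\min_{p\in[0,1]^E}\Big(a\max_{v\in Q_1}\langle p,v\rangle+b\max_{v\in Q_2}\langle\chi_E-p,v\rangle\Big).$$

For almost every $\tau$, the level set of $\chi_E-p$ at $1-\tau$ is the complement of the level set of $p$ at $\tau$. So (2.4) and (2.13) show that the new gap is at most

$$\gamma-\tfrac14\min\{b,\gamma\}+\xi/8.$$

Thus the gap decreases by at least $\frac18\min\{b,\gamma\}$ while $\gamma\ge\xi$. Once it is at most $\xi$, it stays so. After $O(n^{1/3}+\log n)$ steps, the pair $(x',y')$ satisfies (2.12). The whole subroutine takes $O(n^{1/3}\log^2n)$ rounds. It applies to minors as well, after padding with loops.

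**(ii) Parts (a) and (b).** Every breakpoint has the form $i/j$ with $1\le i,j\le n$. As test values $\lambda=b/a$, take $1/(n+1)$, $n+1$, and the mediants of consecutive fractions of this form. Each interval $(c_k,c_{k+1})$ contains a test value.

An element $e$ belongs to the smallest minimizer of $\mu(\cdot\,;b/a)$ if and only if

$$\min_{S\subseteq E-e}\{a\rho_1(S)+b\rho_2(E-S)\}>\nu(a\rho_1,b\rho_2).$$

The left-hand side equals $b\rho_2(\{e\})+\nu(a\rho_1',b\rho_2')$, where $\rho_1'$ is obtained by deleting $e$ and $\rho_2'$ by contracting $e$. So $O(n^3)$ parallel runs of the subroutine determine all the sets $S_k$.

The parties then announce $\rho_1(S_k)$ and $\rho_2(E-S_k)$. This determines $\nu(\rho_1,\lambda\rho_2)=\min_k\mu(S_k;\lambda)$ and its breakpoints.

**(iii) Part (c).** On $E_k$ consider the minors

$$\rho_1^k(X)=\rho_1(S_{k-1}\cup X)-\rho_1(S_{k-1}),$$

$$\rho_2^k(X)=\rho_2((E-S_k)\cup X)-\rho_2(E-S_k).$$

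Both $S_{k-1}$ and $S_k$ minimize $\mu(\cdot\,;c_k)$. Therefore

$$\nu(\rho_1^k,c_k\rho_2^k)=\rho_1^k(E_k)=c_k\rho_2^k(E_k).$$

Running the subroutine on all blocks in parallel thus gives bases $x^k,y^k$ of these minors with $\|x^k-c_ky^k\|_1\le2\xi$. Their direct sums $x,y$ are bases of $\rho_1,\rho_2$ and satisfy the equalities in (c). For $c_k\le\lambda\le c_{k+1}$ we have

$$(x\wedge\lambda y)(E)\ge x(S_k)+\lambda y(E-S_k)-2K\xi\ge\nu(\rho_1,\lambda\rho_2)-n^{-D}.$$

There are $O(n^3)$ runs in all. Taking $\pi$ to be a sufficiently small multiple of $n^{-3}2^{-n}$ gives the stated probability. $\square$

### 2.4. Proof of Theorem 3

Let $f$ be as in the proof of Lemma 1. It suffices to represent $x-y$ by some $\varphi\ge0$ whose total over the pairs separated by $S$ is at most $\alpha f(S)$, for every $S$.

For weights $\lambda_S\ge0$ $(\emptyset\ne S\ne E)$, let $d(e,e')$ be the total weight of the sets separating $e$ and $e'$. By Farkas' lemma, we have to show that

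$$\langle\psi,x-y\rangle\le\alpha\sum_S\lambda_Sf(S)\tag{2.14}$$

whenever $|\psi(e)-\psi(e')|\le d(e,e')$ for all $e,e'$.

Discard the sets of weight zero. Let $r_S>0$ be the least distance of a pair separated by $S$. For each integral power $r$ of $2$, put

$$\omega_S(r)=\begin{cases}\lambda_S/\max\{r,r_S\}&(r\le2nr_S);\\0&(r>2nr_S).\end{cases}$$

Then $\sum_rr\,\omega_S(r)=O(\lambda_S\log n)$.

The sets with $r_S<r/(2n)$ have total weight less than $r/2$. Indeed, each of them separates an edge of a fixed spanning forest of the graph of pairs at distance less than $r/(2n)$. If $d(e,e')\ge r$, every set separating $e,e'$ has $\max\{r,r_S\}\le d(e,e')$. Hence the $\omega_S(r)$ of the sets separating such a pair sum to at least $1/2$.

Select each $S$ independently with probability $\min\{1,4\omega_S(r)\ln n\}$. By the union bound and Markov's inequality, some outcome $\mathcal S_r$ separates all pairs at distance at least $r$ and satisfies

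$$\sum_{S\in\mathcal S_r}f(S)\le8\ln n\sum_S\omega_S(r)f(S).$$

Let $\Pi_r$ be the partition generated by $\bigcup_{r'\ge r}\mathcal S_{r'}$. On each block of $\Pi_r$, let $\psi_r$ be constant and equal to the value of $\psi$ at one element of the block.

For large $r$ the function $\psi_r$ is constant, and for small $r$ it equals $\psi$. The difference $\psi_r-\psi_{2r}$ is constant on the blocks of $\Pi_r$ and has absolute value at most $2r$. By Lemma 1,

$$\langle\psi,x-y\rangle\le\sum_r2r\sum_{C\in\Pi_r}|x(C)-y(C)|\le32\sum_rr\sum_{S\in\mathcal S_r}f(S)=O(\log^2n)\sum_S\lambda_Sf(S).$$

This proves (2.14). $\square$

## 3. Remarks

**Remark 1:** Theorem 1 fails if the two polymatroids are replaced by arbitrary down-closed polytopes in $[0,1]^E$.

Let $E$ consist of layers $0,\ldots,l$, each a copy of a set of even size $h$, where $l\le n^{1/4}$. A random choice gives $N=\exp(\Omega(n^{1/4}))$ subsets $A_1,\ldots,A_N$ of size $h/2$ whose pairwise intersections have size within $h/(100(l+1))$ of $h/4$.

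Party $i$ holds a map $f_i$ from $\{1,\ldots,N\}$ to itself. Put $a_0=1$, and let $a_i=f_1(a_{i-1})$ for odd $i$ and $a_i=f_2(a_{i-1})$ for even $i\ge2$. Consider the $0$–$1$ vectors that select one set $A_{b_i}$ in each layer $i$.

- Let $H_1$ be the convex hull of those with $b_0=1$ and $b_i=f_1(b_{i-1})$ for odd $i$.
- Let $H_2$ be the convex hull of those with $b_l$ even and $b_i=f_2(b_{i-1})$ for even $i\ge2$.

The two polytopes are the down-closures of $H_1$ and $H_2$. If $a_l$ is even, the optimum is $n/2$.

Suppose $a_l$ is odd, and write $x\in H_1$ and $y\in H_2$ as convex combinations. Let $\alpha_i$ and $\beta_i$ be the weights that these put on $b_i=a_i$. Then $\alpha_0=1$ and $\beta_l=0$. Also $\alpha_i\ge\alpha_{i-1}$ for odd $i$ and $\beta_i\ge\beta_{i-1}$ for even $i\ge2$. Hence $\sum_i|\alpha_i-\beta_i|\ge1$. Evaluating $x$ and $y$ on $A_{a_i}$ in each layer gives

$$\|x-y\|_1\ge h/4-h/50>h/5.$$

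So the optimum is at most $n/2-h/10$.

A solution with error less than $n/(10(l+1))$ therefore reveals the parity of $a_l$. With fewer than $l-1$ rounds and error probability at most $1/3$, computing this parity takes $\Omega(N/l-l\log N)$ bits [18]. This is superpolynomial in $n$.

**Remark 2:** The estimates in §2.2 use the submodularity of $\rho_2$ only. The polytope $P(\rho_1)$ may be replaced by a member of any prescribed finite family of down-closed polytopes.

**Remark 3:** The protocols are obtained from the minimax theorem, and no bound on their running time is claimed. The bases in Theorem 2 are fractional. We have not shown that a maximum common independent set itself can be found in the same number of rounds.

**Remark 4:** We do not know whether the exponent $1/3$ is optimal. D. Chakrabarty, Y. Chen and S. Khanna [8] proved that matroid intersection needs $n^{1/3}$ rounds of polynomially many rank queries, up to logarithmic factors. Their bound does not apply here, because each party knows its own matroid completely. Theorem 2 does show that, for computing the optimal value, their exponent cannot be raised by a lower bound in the two-party model.
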